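# Adaptive Fixed-time Control without Parameter Bounds for Single-Input Plants with Matched Analytic Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controllable linear single-input plant with measured state and a matched uncertainty $\phi(x)^T\theta$ is studied, with no bound on $\theta$ and no excitation assumption. If $\phi$ is continuous, and analytic near the origin, a time-invariant, locally bounded, discontinuous controller brings the state to zero by a prescribed time, for every $\theta$ and all initial states of the plant and the controller. If a nondegenerate combination of the regressors vanishes at the origin, the dynamics of every such controller must admit finite escape under zero measurement. Without such escape the settling time is then unbounded in $\theta$, although a continuous two-state controller makes its growth arbitrarily slow.

## I. Introduction

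A deadline is useful only if it is known before the plant is started. Fixed-time stability makes the deadline independent of the initial state [2]. In adaptive control it should also be independent of the unknown parameters.

Zimenko, Efimov and Polyakov [1] treated the plant $\dot x=Ax+B(\phi(x)^T\theta+u)$ through output stability of the system extended by the controller state. They noted that the basic problem of adaptive finite/fixed-time regulation was unsolved. Their fixed-time design needs a known bound on $|\theta|$ (assumption A.4 of [1]). The question studied here is whether that bound can be dropped while the deadline is kept.

Other methods leave this question open. The adaptive laws of [3], [4] give finite-time convergence. The fixed-time scheme of [5] assumes interval excitation. The event-triggered identifier of [6] needs no excitation, but the time of its last update is not bounded, and [7] observes that convergence slows down near the origin, where excitation is lost. Prescribed-time designs [8], [9], [10] obtain a parameter-independent deadline from explicitly time-varying gains that are singular at the terminal instant. See [11] for a recent survey, and [12] for lower bounds under gain constraints, which are not imposed here.

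Three results are proved for single-input plants with exact state measurement.

1. **The bound can be dropped** if $\phi$ is continuous, and analytic near the origin (Theorem 1). The controller is finite-dimensional, time-invariant, locally bounded and discontinuous. Its deadline is prescribed and holds for all parameters and all initial states.
2. **This has an unavoidable cost** if some combination of the regressors vanishes at the origin and is regular in the sense of Definition 4, as every nonzero linear function is. A controller that has a rest state and is forward complete under zero measurement then admits arbitrarily late bursts of a fixed size (Theorem 2). This covers continuous adaptation laws of the form $\dot\omega=\kappa(x)$ used in [1].
3. **The obstruction is sharp.** If $\phi$ is continuous, and Lipschitz at the origin, a continuous controller in that class achieves any prescribed unbounded growth of the settling time with $|\theta|$, however slow (Theorem 3).

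The designs use several known tools: implicit Lyapunov functions [13], [14], the parametric Lyapunov equation [15], dynamic high-gain scaling [16], gain adaptation from the equivalent control [17], and probing scaled by the plant signals [18]. Lemma 4 is a Noetherian argument of the kind used for Bernstein inequalities [19]. The proof of Theorem 2 is a shooting argument in the spirit of Ważewski. The main new element is a two-scale probing test, which turns any failure to reach the origin, however small the state, into a signal whose size does not depend on $\theta$.

Section II lists the notation, and Section III collects definitions and scaling facts. Section IV contains the three theorems and examples. Section V concludes.

## II. Notation

- $|\cdot|$ is the Euclidean norm, $|z|_P=\sqrt{z^TPz}$, and $s_+=\max\{s,0\}$.
- $[\mathcal S]$ equals $1$ if the statement $\mathcal S$ holds and $0$ otherwise. Lebesgue measure is denoted by $\operatorname{meas}$.
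- $\|G\|=\max_{|\xi|\le1}|G(\xi)|$ for a continuous function $G$.
- $D=\operatorname{diag}(n,\dots,1)$ and $\Lambda(l)=\operatorname{diag}(l^n,\dots,l)$.
- $\Gamma_\delta(e)=e_n\min\{1,(2-|e|/\delta)_+\}$ for $e\in\mathbb R^n$. This function equals $e_n$ for $|e|\le\delta$ and vanishes for $|e|\ge2\delta$. It is bounded by $\delta$ in modulus and has Lipschitz constant $2$.

## III. Preliminaries

Consider the system
$$\dot x=Ax+B\,(d(x)+u),\qquad d(x)=\phi(x)^T\theta, \tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R$, the pair $(A,B)$ is known and controllable, $\phi:\mathbb R^n\to\mathbb R^q$ is known and continuous, and $\theta\in\mathbb R^q$ is unknown. After a linear feedback and a change of coordinates we may assume
$$\dot x_i=x_{i+1}\quad(i<n),\qquad \dot x_n=d(x)+u.$$

### A. Controllers and Settling Time

**Definition 1** *A controller is an inclusion $(u,\dot\omega)\in K(x,\omega)$, where $\omega$ is finite-dimensional and $K$ is upper semicontinuous with nonempty compact convex values. It is continuous if $K$ is single-valued.*

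A locally bounded discontinuous law defines a controller through the closed convex hull of its limit values. The resulting solutions include all Filippov solutions.

**Definition 2** *The settling time $T(\theta)$ is the infimum of all $T$ such that every maximal closed-loop solution, from every $(x(0),\omega(0))$, exists on $[0,\infty)$ and satisfies $x(t)=0$ for $t\ge T$. It is $+\infty$ if there is no such $T$.*

*A point $\omega_*$ is a rest state if some solution on $[0,\infty)$ from $(0,\omega_*)$ has $x\equiv0$. It is stable if $\sup_t|x(t)|\to0$, uniformly over solutions, as $(x(0),\omega(0))\to(0,\omega_*)$.*

A finite $T(\theta)$ together with a stable rest state is the counterpart of output fixed-time stability in [1], with output $x$.

**Definition 3** *Let $K_2$ be the $\dot\omega$-component of $K$. The controller is zero-input complete if every maximal solution of $\dot\omega\in K_2(0,\omega)$ exists on $[0,\infty)$.*

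This holds, for instance, if $K_2(0,\cdot)$ vanishes, grows at most linearly, or consists of leakage terms that do not increase $|\omega|$.

**Lemma 1 [20, Ch. 1–2], [21, §§7–8]** *Let $\mathcal F$ be upper semicontinuous with nonempty compact convex values. The inclusion $\dot\xi\in\mathcal F(0,\xi)$ has the following properties.*

1. *Solutions exist locally, and a maximal solution with a bounded time domain is unbounded.*
2. *If $\dot\xi_i\in\mathcal F(p_i(t),\xi_i)$, where $p_i\to0$ and $\xi_i\to\xi$ uniformly on a compact interval, then $\xi$ is a solution.*
3. *If all maximal solutions from $\xi_0$ exist on $[0,T]$, they are uniformly bounded there. Solutions whose initial points tend to $\xi_0$ approach this set of solutions uniformly on $[0,T]$.*
4. *If $\mathcal F$ is bounded, the solutions on $[0,T]$ starting in a compact connected set form a connected set in the uniform norm.*

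By item 3, if $T(\theta)<\infty$ and every solution from $(0,\omega_*)$ has $x\equiv0$, then $\omega_*$ is a stable rest state.

### B. Scaling

Note that $\Lambda(l)A=lA\Lambda(l)$ and $\Lambda(l)B=lB$. The next lemma is standard, cf. [13], [15].

**Lemma 2** *There exist $P>0$ and $b,c_1\ge1$ such that, for all $z$ and $y=B^TPz$,*
$$2z^TPAz=y^2-|z|_P^2,\quad \tfrac12|z|_P^2\le z^TPDz\le b|z|_P^2,\quad |y|\le\sqrt n\,|z|_P,\quad |z|\le c_1|z|_P .$$
*In particular, $|\Lambda(l)z|_P$ is strictly increasing in $l>0$ for $z\neq0$.*

**Proof of Lemma 2** Let $\gamma(s)=e^{-As}B$, $X=\int_0^\infty e^{-s}\gamma\gamma^Tds>0$ and $P=X^{-1}$. Since $D\gamma=\gamma+s\,d\gamma/ds$, integration by parts gives
$$AX+XA^T+X=BB^T,\qquad DX+XD=\int_0^\infty(1+s)e^{-s}\gamma\gamma^Tds\ge X.$$
Multiplying the first identity by $P$ and taking traces gives $B^TPB=n$. The claims follow. ∎

Both controllers below contain a state $\kappa\in\mathbb R$ and a gain $k$, given by
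$$k=k_0+\kappa_+,\qquad \dot\kappa=\alpha\,(k_0+|\kappa|)^2,\qquad 0\le\alpha\le\nu\le\frac1{4b}, \tag{2}$$
where $k_0\ge1$ and $\nu$ are constants. A prime denotes differentiation in the scaled time $\sigma=\int_0^tk\,dt$.

**Lemma 3** *Along (2), $0\le k'/k\le\alpha$ and $k(\sigma)\ge k_0\exp\left(\int_0^\sigma\alpha\,d\sigma-1\right)$.*

**Proof of Lemma 3** For $\kappa\ge0$ we have $k'/k=\alpha$ almost everywhere. For $\kappa<0$, the function $1/(k_0-\kappa)$ has derivative $\alpha/k_0$ and lies in $(0,1/k_0)$. Hence $\int\alpha\,d\sigma\le1$ over that period. ∎

If the state of a maximal solution is bounded on bounded $\sigma$-intervals, then $\sigma\to\infty$ by Lemma 1. If $k$ is also bounded, the solution exists for all $t\ge0$.

## IV. Main Result

### A. A Prescribed Settling Time for All Parameters

**Theorem 1** *Let $\phi$ be continuous on $\mathbb R^n$ and real analytic near the origin, and let $T_*>0$. There is a discontinuous controller with $n+7$ states, one of which is an angle, such that*
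$$T(\theta)\le T_*\qquad\text{for all }\theta\in\mathbb R^q .$$
*Along each solution the input and all other states are bounded. For each $\theta$ there is a stable rest state. If $\phi(0)=0$, then $\omega=0$ is a stable rest state for all $\theta$.*

The controller works in rounds of duration proportional to $1/k$. Each round either brings $x$ to zero permanently or raises the gain geometrically. The difficulty is that a rule such as "raise the gain while $x\ne0$" is not available, since its Filippov regularization can blow up at $x=0$. The gain will instead be raised when the state or the integral of the input is appreciable. Probing forces one of these to occur after every failure.

**Lemma 4** *Let $\phi$ be analytic near the origin. There is an integer $N$ such that for every $\varepsilon_0>0$ there is $s_0\in(0,1]$ with the following property. For every $\theta$ and every diagonal matrix $S$ with diagonal entries in $(0,s_0]$, the function $G(\xi)=d(S\xi)$ and its Taylor polynomial $G_N$ of degree $N$ satisfy*
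$$\|G-G_N\|\le\varepsilon_0\|G_N\|. \tag{3}$$

**Proof of Lemma 4** Write $\phi(x)=\sum_\gamma\phi_\gamma x^\gamma$ in multi-index notation. By Hilbert's basis theorem, the submodule of $\mathbb R[x]^q$ generated by all $\phi_\gamma x^\gamma$ is generated by those of degree at most some $N$.

Comparing coefficients of $x^\gamma$ shows that $\phi_\gamma$ is a linear combination of the vectors $\phi_\beta$ with $|\beta|\le N$ and $\beta\le\gamma$ componentwise. Only finitely many such families of vectors occur. Hence the moduli of the coefficients can be chosen with sum at most $C|\phi_\gamma|$, where $C$ is independent of $\gamma$.

Put $S^\gamma=\prod_iS_{ii}^{\gamma_i}$. For $|\gamma|>N$,
$$|\phi_\gamma^T\theta|S^\gamma\le C|\phi_\gamma|\,s_0^{|\gamma|-N}\max_{|\beta|\le N}|\phi_\beta^T\theta|S^\beta .$$
The maximum is at most a constant times $\|G_N\|$. Moreover, $\sum_{|\gamma|>N}|\phi_\gamma|s_0^{|\gamma|-N}\to0$ as $s_0\to0$. This proves (3). ∎

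Choose finitely many nonzero points of $\mathbb R^n$ such that no nonzero polynomial of degree at most $N$ vanishes at all of them. Take a smooth function with compact support in $(0,1)$ such that the vector $r(s)$ of its derivatives of orders $0,\dots,n-1$ passes through these points. After multiplication by a small constant, $|r|$, $|r|_P$ and $|r_n'|$ are at most $1/2$. Then $r'=Ar+Br_n'$, and no nonzero polynomial of degree at most $N$ vanishes along $r$.

**Lemma 5** *There exist $\varepsilon_0\in(0,1/4]$ and $C_0\ge1$, depending only on $N$ and $r$, with the following property. Let $G$ satisfy (3) for a polynomial $G_N$ of degree at most $N$, and let $0<\varepsilon\le\varepsilon_0$. Let $v$ be bounded and measurable, and let $e$ be absolutely continuous on $[0,1]$ with*
$$e'=Ae+B\,(v+G(r+e))\quad\text{a.e. on }\{|e|\le2\varepsilon\}.$$
*If $\mu=\operatorname{meas}\{|e|>\varepsilon\}\le\varepsilon_0$, then*
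$$\|G\|\le C_0\Big(\varepsilon+\max_{s}\Big|\int_0^sv\Big|+\mu\|v\|_\infty\Big). \tag{4}$$

**Proof of Lemma 5** The quantity $\max_s|G_N(r(s))|$ is a norm on the polynomials of degree at most $N$. By equivalence of norms and equicontinuity, there is $c\in(0,1/2]$ such that every $G_N$ admits a sign and an interval $I\subset[0,1]$ of length $c$ with
$$\pm G_N(r(s)+e)\ge2c\|G_N\|\qquad\text{for }s\in I,\ |e|\le c.$$
Take $\varepsilon_0=c^2/10$. Then $\pm G(r+e)\ge c\|G_N\|$ on $I\cap\{|e|\le\varepsilon\}$, and $\|G\|\le2\|G_N\|$.

Let $\Psi=\Gamma_\varepsilon(e)$. Almost everywhere on $\{|e|\le\varepsilon\}$ we have $\Psi'=v+G(r+e)$. Elsewhere $|\Psi'|\le2(2\varepsilon+\|v\|_\infty+2\|G_N\|)$. Integration over $I$ gives
$$c(c-\mu)\|G_N\|\le2\varepsilon+\Big|\int_Iv\Big|+\mu\big(4\varepsilon+3\|v\|_\infty+4\|G_N\|\big).$$
Since $c(c-\mu)-4\mu\ge c^2/2$, the estimate (4) follows. ∎

A self-similar version of $r$ is also needed. For $h=1/2,1/4,\dots$ and $s\in[h,2h]$, put
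$$\bar r(s)=\Lambda(h)\,r(s/h-1),\qquad w(s)=r_n'(s/h-1).$$
With $\bar r(0)=0$ we have $\bar r'=A\bar r+Bw$ on $[0,1]$. Since $\bar r_n$ is not constant,
$$c_w=\min_{c\in\mathbb R}\int_0^1|c+\bar r_n|\,ds>0.$$

**The controller.** Set $\nu=1/(4b)$, $\bar v=n+2$, $V_*=4\bar v\sqrt n+2$, and
$$\varepsilon=\min\Big\{\varepsilon_0,\frac1{4C_0\bar v},\frac1{4\sqrt{|P|}}\Big\},\qquad c_*=\min\Big\{\frac1{64C_0^2\bar v},\,c_w,\,\frac\nu4,\,\frac{2^{-n}\varepsilon}{18\sqrt n}\Big\}.$$
None of these constants depends on $k_0$. Take $k_0\ge s_0^{-2}$, with $s_0$ from Lemma 4, and let
$$\zeta=k^{-1/2}\Lambda(k)x,\qquad u=\sqrt k\,\big(v-(|\zeta|_P-1)_+(1+|\phi(x)|^2)B^TP\zeta\big).$$
Then
$$\zeta'=A\zeta+B\Big(\frac u{\sqrt k}+g(\zeta)\Big)+\frac{k'}k\Big(D\zeta-\frac\zeta2\Big),\qquad g(\zeta)=\frac{d(\sqrt k\,\Lambda(1/k)\zeta)}{\sqrt k}. \tag{5}$$
By Lemma 4, every multiple of $g(S\,\cdot)$ satisfies (3) when $S$ is diagonal with diagonal entries in $(0,1]$.

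Define $W(\zeta)$ by $|\Lambda(1/W)\zeta|_P=1$ for $0<|\zeta|_P\le1$, and by $W=|\zeta|_P$ otherwise. Let $v_0(0)=0$ and
$$v_0(\zeta)=-\bar v\operatorname{sign}\big(B^TP\Lambda(\max\{1,1/W\})\zeta\big).$$

The controller states are $\kappa$, an angle $\vartheta$, and the registers $a,E,F,H,R\in\mathbb R$ and $\hat\zeta\in\mathbb R^n$. The angle satisfies $\vartheta'=1$ and has period $V_*/\nu+4$. One period, starting at $\vartheta=0$, is a *round*. It has five stages, the first of length $V_*/\nu$ and the others of length $1$. Let $s$ be the scaled time within the current stage.

Unless stated otherwise, $v=v_0(\zeta)$, $\alpha=0$, and the registers are constant.

1. **Reset.** Every scalar register component $\xi$ obeys $\xi'=-2(1+\xi^2)\operatorname{sign}\xi$.
2. **Measuring the scale.** $a'=[\,c_1W(\zeta)>a\,]$.
3. **Slow probe.** $v=v_0(\zeta-ar(s))$ and $F'=[\,|\zeta-ar(s)|>\varepsilon a\,]$.
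4. **Expanding probe.** $v=w(s)$ whenever $F>\varepsilon$ and $R+|a|^{1/n}>\varepsilon s/4$. Throughout this stage,
$$\hat\zeta'=A\hat\zeta+Bv,\qquad R'=[\,|\Lambda(1/s)(\zeta-\hat\zeta)|>2^{-n}\varepsilon\,].$$
5. **Gain update.** $\alpha=\nu\,[\,a+H>c_*/2\,]$.

In addition, $E'=v$ and $H'=|E|$ during Stages 2–4.

This law is time-invariant and locally bounded. After convexification $|v|\le\bar v$, and the same value of $v$ appears in all equations. Each bracket lies in $[0,1]$, and it equals $1$ or $0$ where the inequality or its reverse is strict. Stage 1 takes any register value to zero within scaled time $\pi/4$. The function $g$ is fixed during Stages 1–4.

**Lemma 6** *Put $V=|\zeta|_P$. The following estimates hold almost everywhere along solutions.*

1. *If $V\ge2$, then $VV'\le-V^2/4+\bar v\sqrt n\,V+|\theta|^2/(4k)$.*
2. *If $\zeta\ne0$, $v=v_0(\zeta)$ and $|g|\le2$, then $W'\le-\nu$. Here $g$ may be any perturbation with this bound.*

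**Proof of Lemma 6** With $y=B^TP\zeta$, Lemma 2 and (5) give
$$VV'\le-\tfrac14V^2+\tfrac12y^2+y(v+g)-(V-1)_+(1+|\phi|^2)y^2 .$$
Since $yg-|\phi|^2y^2\le|\theta|^2/(4k)$, item 1 follows.

In item 2, first let $V\ge1$. Then $y(v+g)\le-n|y|$. Also, $y^2/2$ is at most $n|y|$ if $V\le2$, and at most $(V-1)y^2$ otherwise. Hence $V'\le-1/4\le-\nu$. In particular, the times with $V=1$ form a null set.

For $V<1$, put $z=\Lambda(1/W)\zeta$ and $y=B^TPz$. Differentiating $|z|_P=1$ gives
$$(z^TPDz)\,W'\le-\tfrac12+\tfrac12y^2+y(v+g)+\nu b\le-\tfrac14 .$$
Thus $W'\le-1/(4b)=-\nu$. ∎

**Proof of Theorem 1** Consider a complete round. Let $a$ denote the value of that register after Stage 2, and put $M_a=\max_{|\zeta|\le a}|g(\zeta)|$. Call the round *quiet* if $a+H<c_*$ after Stage 4. In every other complete round, $\alpha=\nu$ throughout Stage 5.

*Step 1: in a quiet round with $a>0$, we have $M_a\le1$.* Suppose that $M_a>1$.

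First let $F\le\varepsilon$ after Stage 3. Apply Lemma 5 to that stage with $e=\zeta/a-r$, $G(\xi)=g(a\xi)/a$ and input $v/a-r_n'$. The damping term in $u$ vanishes where $|e|\le2\varepsilon$, and $\mu\le F\le\varepsilon$. Multiplying (4) by $a$ gives
$$1<M_a\le C_0\,(a+2\max|E|+\varepsilon\bar v).$$
Hence $\max|E|\ge1/(4C_0)$. Since $|E'|\le\bar v$, it follows that $H\ge1/(64C_0^2\bar v)\ge c_*$. The round is therefore not quiet.

Now let $F>\varepsilon$. The inequality $R+a^{1/n}>\varepsilon s/4$ holds at the start of Stage 4. Suppose that it first fails at $s_1\in(0,1)$. Then $v=w$ and $\hat\zeta=\bar r$ up to $s_1$. Choose a power $h$ of $1/2$ in $(s_1/4,s_1/2]$. We have $h^n\ge a$ and $R(s_1)\le\varepsilon h$.

On $[h,2h]$ use the time $s/h-1$, and put
$$e=\Lambda(1/h)(\zeta-\bar r),\qquad G(\xi)=g(\Lambda(h)\xi).$$
These satisfy the equation of Lemma 5 with zero input. If $|e|>\varepsilon$, then $R'=1$, so $\mu\le R(s_1)/h\le\varepsilon$. Thus $\|G\|\le C_0\varepsilon<1$. However, the image of the unit ball under $\Lambda(h)$ contains the ball of radius $a$, so $\|G\|\ge M_a>1$.

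Hence no such $s_1$ exists, and $v=w$ throughout Stage 4. Then $H\ge c_w\ge c_*$, and again the round is not quiet.

*Step 2: every quiet round satisfies*
$$a<1,\qquad M_a\le1,\qquad |g(0)|\le16c_*,\qquad \zeta=0\text{ at the end of Stage 2}. \tag{6}$$

If $a=0$, then $\zeta\equiv0$ in Stage 2, since otherwise that register would grow.

If $a>0$, there is a time $s\le a$ in Stage 2 with $c_1W\le a$. Otherwise the register would grow at unit rate for longer than $a$. The set $\{c_1W\le a\}$ lies in the ball of radius $a$. By Step 1 and Lemma 6, $\zeta$ reaches zero by time $a+a/\nu\le1/2$ and stays there during the stage.

In both cases $v=-g(0)$ almost everywhere in the second half of Stage 2. Hence $|g(0)|/16\le H<c_*$. This also gives $M_a\le1$ when $a=0$.

*Step 3: if (6) holds, then $\zeta=0$ at all times after Stage 3.*

In Stage 3 the error $e=\zeta-ar$ starts at zero. Near $e=0$ it obeys
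$$e'=Ae+B\,(v_0(e)+g(\zeta)-ar_n'),$$
with a perturbation bounded by $2$. Lemma 6 gives $e\equiv0$, so the stage ends with $\zeta=0$.

If $a>0$, then $F=0$. Hence $v=v_0(\zeta)$ in Stage 4, and $\zeta$ stays at zero.

If $a=0$, the value of $F$ is not determined. Let $s_1$ be the last time in Stage 4 with $R=0$. On $(0,s_1]$ we have $v=v_0(\zeta)$, so $\zeta=0$ on $[0,s_1]$. Suppose that $s_1<1$. Then $|\zeta|_P\le1$ and $|g(\zeta)|\le17c_*$ on some $[0,s_2]$ with $s_2>s_1$. On that interval, integrating $(\zeta-\hat\zeta)'=A(\zeta-\hat\zeta)+Bg(\zeta)$ from zero gives
$$|\Lambda(1/s)(\zeta-\hat\zeta)|\le17\sqrt n\,c_*<2^{-n}\varepsilon .$$
Thus $R(s_2)=0$, a contradiction. So $\zeta=0$ throughout Stage 4.

The number $|g(0)|=|d(0)|/\sqrt k$ never increases. By Lemma 6, $\zeta$ stays at zero until the end of the next Stage 2. The next round therefore satisfies (6) with $a=0$, and induction proves the claim.

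*Step 4: the gain is bounded.* By Lemma 6, $\zeta$ is bounded, and hence so is $x$. The registers are bounded, because $|v|\le\bar v$ and they are reset in each round. Also $k\le k(0)e^{\nu\sigma}$. Thus $\sigma\to\infty$ along every maximal solution.

Suppose that $k\to\infty$. Then $g\to0$ uniformly on bounded sets, and item 1 of Lemma 6 gives $|\zeta|_P\le V_*$ eventually. By item 2, Stage 1 of a sufficiently late round brings $\zeta$ to zero, so (6) holds with $a=0$. From then on $\zeta\equiv0$ and $v=-g(0)$. In all sufficiently late rounds,
$$a+H\le\tfrac92|g(0)|<c_*/2,$$
so $\alpha=0$. This contradicts $k\to\infty$.

Hence $k$ and $u$ are bounded, and the solution exists for all $t\ge0$.

*Step 5: the deadline.* If the first $j$ complete rounds are not quiet, Lemma 3 gives $k\ge k_0e^{j\nu-1}$ afterwards. By Step 4, a quiet round must therefore occur. Allowing for an initial incomplete round, the first quiet round ends no later than
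$$\frac{V_*/\nu+4}{k_0}\Big(1+\sum_{j\ge0}e^{1-j\nu}\Big).$$
This bound does not involve $\theta$ or the initial state, and it is at most $T_*$ for large $k_0$. Steps 2 and 3 now give $T(\theta)\le T_*$.

Finally, take $\vartheta=0$, zero registers, and $\kappa\ge0$ with $|d(0)|/\sqrt k\le16c_*$. Every solution starting there with $x(0)=0$ satisfies (6) with $a=0$, and so has $x\equiv0$. This is a stable rest state. If $\phi(0)=0$, one may take $\kappa=0$. ∎

**Remark 1** The controller is not zero-input complete. At $x=0$ its sliding input can take any value in $[-\bar v,\bar v]$, and a large value raises the gain in every round. In closed loop the plant excludes this by enforcing $v=-g(0)$. The next theorem shows that, for regular regressors, some dependence of this kind on the plant is necessary.

### B. On the Obstruction for Zero-Input Complete Controllers

**Definition 4** *Let $f$ be continuous with $f(0)=0$. It is regular with radius $r_0>0$ if there are $j\in\{1,\dots,n\}$ and $C>0$ such that all its zeros in the ball $|x|\le r_0$ satisfy $|x_j|\le C|(x_1,\dots,x_{j-1})|$, and one of the following holds in that ball:*

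- *(a) $j=n$;*
- *(b) $f$ does not change sign;*
- *(c) $f=c\,|h|^m\operatorname{sign}h$, where $m\ge1$, $c$ is a continuous function without zeros, and $h$ is a smooth function of $x_1,\dots,x_j$ with $\partial h/\partial x_j>0$.*

A nonzero linear function is regular with every radius. A function vanishing at the origin is also regular in each of these cases:

- it is a nonconstant analytic function of one nonzero linear form;
- it is $C^1$ with $\partial f/\partial x_n(0)\ne0$;
- it is smooth and its lowest nonzero Taylor form does not vanish at $B$.

**Theorem 2** *Let $\phi^T\bar\theta$ be regular with radius $r_0$. After replacing $\bar\theta$ by $-\bar\theta$ if necessary, the following holds. Take any zero-input complete controller, any $\theta_0$, any rest state $\omega_*$ for $\theta_0$, any $T>0$ and any $\varepsilon\in(0,r_0)$. For all sufficiently large $\lambda$, the closed loop with $\theta=\theta_0+\lambda\bar\theta$ has a solution such that*
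$$\omega(0)=\omega_*,\qquad |x(t)|\le\varepsilon\ \text{ on }[0,T],\qquad |x(t_*)|=r_0\ \text{ for some }t_*\in(T,T+\varepsilon].$$
*In particular, if $T(\theta_0)<\infty$, then $T(\theta_0+\lambda\bar\theta)\to\infty$ as $\lambda\to+\infty$.*

Thus such a controller cannot even confine $x$ to the open ball of radius $r_0$ after a parameter-independent deadline. The proof uses the following lemma.

**Lemma 7** *Let $f$ be regular with radius $r_0$. After replacing $f$ by $-f$ if necessary, the following holds for all $T,\iota,\eta>0$. Consider a sequence $\lambda\to+\infty$ and corresponding solutions of $\dot x=Ax+B(\lambda f(x)+u(t))$ on $[0,T+\iota]$ with*
$$|u|\le\eta,\qquad |x|\le r_0,\qquad x(0)\in\{sB:s\ge0\}.$$
*Then $x\to0$ uniformly on $[0,T]$.*

**Proof of Lemma 7** Put $\bar x=(x_1,\dots,x_{j-1})$. Then $\bar x(0)=0$ and $|\dot{\bar x}|\le|\bar x|+|x_j|$. By Gronwall's inequality, uniform convergence
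$$(|x_j|-C|\bar x|)_+\to0 \tag{7}$$
on an interval $[0,t_1]$ implies $x_1,\dots,x_j\to0$ uniformly there.

*Case (a).* Let $g_\pm=\pm x_n-C|\bar x|$. Within the ball, $f$ has a constant sign on each convex set $\{g_\pm>0\}$. Choose $f>0$ on $\{g_+>0\}$, and fix $\delta>0$. On $\{g_\pm\ge\delta/2\}$ the function $|f|$ is bounded away from zero, and $\dot g_\pm=\pm\lambda f+O(1)$.

Suppose that $\pm f>0$ on that set. If $g_\pm\ge\delta$ at some time in $[0,T]$, then $g_\pm$ grows at a rate tending to infinity for the following time $\iota$. For large $\lambda$ this contradicts $|x|\le r_0$.

In the remaining situation $f>0$ on $\{g_->0\}$. Then $g_-$ decreases wherever $g_-\ge\delta/2$, and $g_-(0)\le0$. In all situations $g_\pm<\delta$ on $[0,T]$ for large $\lambda$. This proves (7) and case (a).

Now let $j<n$. The components $x_1,\dots,x_{n-1}$ are equi-Lipschitz. If $f(x(t))\to0$ in measure on $[0,t_1]$, the condition on the zeros gives (7) in measure, and hence uniformly. Then $x_1\to0$. The Arzelà–Ascoli theorem and $\dot x_i=x_{i+1}$ give $x_1,\dots,x_{n-1}\to0$ uniformly on $[0,t_1]$. It remains to prove convergence in measure and to treat $x_n$.

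*Case (b).* Choose $f\ge0$. Integrating the last equation shows that $\lambda\int_0^{T+\iota}f\,dt$ is bounded. So the preceding argument applies with $t_1=T+\iota$, and the averages of $x_n$ over intervals of any fixed length $\delta\le\iota$ tend to zero uniformly.

Since $\dot x_n\ge-\eta$, forward averages give $x_n\le\eta\delta+o(1)$ on $[0,T]$. Backward averages give $x_n\ge-\eta\delta-o(1)$ for $t\ge\delta$. For $t\le\delta$ the same bound follows from $x_n(0)\ge0$. Let $\delta\to0$.

*Case (c).* Put $\rho=n-j+1\ge2$ and $y=h(x(t))$. The derivatives of $y$ of order less than $\rho$ are bounded, and those of order at most $\rho-2$ vanish at $t=0$. Let $\psi=(T+\iota-t)^\rho$ and $Y=\psi y$. Then
$$Y^{(\rho)}=\lambda\psi\,\frac{\partial h}{\partial x_j}\,f+O(1).$$

Integration by parts over $[0,T+\iota]$ produces no boundary terms. It shows that $\int YY^{(\rho)}$ is zero for odd $\rho$, and equals $(-1)^{\rho/2}\int(Y^{(\rho/2)})^2$ for even $\rho$. Choose the sign of $f$ so that $c<0$ if $4$ divides $\rho$, and $c>0$ otherwise. With constants independent of $\lambda$,
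$$\lambda\int\psi^2|y|^{m+1}\le C_1\int\psi|y|\le C_2\Big(\int\psi^2|y|^{m+1}\Big)^{1/(m+1)},$$
where the last step uses Hölder's inequality and $m\ge1$.

Hence $\lambda f(x(\cdot))$ is bounded in $L^{1+1/m}(0,T)$. This gives convergence in measure on $[0,T]$, and also equicontinuity of $x_n$. Since $x_{n-1}\to0$, we obtain $x_n\to0$ uniformly. ∎

**Proof of Theorem 2** Choose the sign of $f=\phi^T\bar\theta$ as in Lemma 7. By Lemma 1, the solutions of $\dot\omega\in K_2(0,\omega)$ from $\omega_*$ satisfy $|\omega|\le R-1$ on $[0,T]$ for some $R$.

There is $\varepsilon_1\in(0,\varepsilon]$, independent of $\lambda$, with the following property: if $\omega(0)=\omega_*$ and $|x|\le\varepsilon_1$ on $[0,t]\subset[0,T]$, then $|\omega|<R$ there. Otherwise there would be controller trajectories reaching $|\omega|=R$ with $x\to0$ uniformly. Stopped at that level they are equi-Lipschitz, and item 2 of Lemma 1 would give a zero-input solution reaching it.

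Let $\eta>0$ bound $|\dot\omega|$ and $|u+\phi(x)^T\theta_0|$ on
$$\Omega=\{|x|\le r_0\}\times\{|\omega|\le R+1\},$$
and put $\iota=\min\{\varepsilon,1/\eta\}$. Compose the closed-loop right-hand side with the projection onto $\Omega$. The resulting inclusion is bounded. Hence its solutions on $[0,T+\iota]$ from the segment $\{(sB,\omega_*):0\le s\le\varepsilon_1\}$ form a connected set.

The functional $\max_{[0,T]}|x|$ is continuous on this set. It vanishes on the rest solution, which is a solution for every $\lambda$ because $f(0)=0$. It is at least $\varepsilon_1$ when $s=\varepsilon_1$. Therefore some solution has $\max_{[0,T]}|x|=\varepsilon_1$.

Along this solution $|\omega|<R$ on $[0,T]$, and thus $|\omega|\le R+1$ on $[0,T+\iota]$. It solves the original closed loop as long as $|x|\le r_0$. For large $\lambda$, Lemma 7 shows that it cannot stay in that ball on all of $[0,T+\iota]$. This gives $t_*$.

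Finally, if $T(\theta_0)<\infty$, any controller state reached after that time is a rest state. Since $T$ is arbitrary, the last assertion follows. ∎

### C. Continuous Adaptive Control Design

Let $\phi$ satisfy the following assumption.

**(A.1)** There is $L>0$ such that $|\phi(x)-\phi(0)|\le L|x|$ for $|x|\le1$.

Define
$$M(\theta)=\sup_{0<|x|\le1}\frac{|d(x)-d(0)|}{|x|}\le L|\theta| .$$

**Theorem 3** *Let A.1 hold, let $c\ge1$, and let $\tau:[0,\infty)\to(0,\infty)$ be nondecreasing and unbounded. There is a continuous, zero-input complete controller with two states such that, for every $\theta$, all solutions are bounded, there is a stable rest state, and*
$$T(\theta)\le\tau(M(\theta)).$$
*Moreover, $T(\theta)\le\tau(0)$ whenever $M(\theta)\le c\,(1+|\phi(0)^T\theta|)$.*

**Proof of Theorem 3** *The controller.* In this proof $\zeta=\Lambda(k)x$ and $\ell(V)=1+V^{-\nu}$, where $\nu$ is chosen below. For $\zeta\ne0$, define $V>0$ and $z$ by
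$$z=\Lambda(\ell(V))\zeta,\qquad V=|z|_P .$$
By Lemma 2 and the implicit function theorem, $V$ is unique and smooth in $\zeta\neq0$, and it tends to zero with $\zeta$. Set $V=0$ and $z=0$ at $\zeta=0$. Write $\ell=\ell(V)$ and
$$y=B^TPz,\quad \beta=\frac{z^TPDz}{V^2},\quad m=\Big(1+\frac{\nu\beta}{1+V^\nu}\Big)^{-1},\quad \varrho=\frac{k|\phi(x)-\phi(0)|^2}{V^2}.$$

The controller has the states $(\hat d,\kappa)$ and consists of (2) and
$$u=-\hat d-(\tfrac12+\varrho)y,\qquad \dot{\hat d}=k\ell my,\qquad \alpha=\nu\max\big\{\gamma(|\zeta|),\,\min\{1,(1+4c|\hat d|-k)_+\}\big\}. \tag{8}$$
Here $\gamma:[0,\infty)\to[0,1]$ is continuous and nondecreasing, with $\gamma(0)=0$. It is specified in Step 4.

Take $k_0\ge\max\{c_1,8c,L^2c_1^2/\nu\}$. Since $|x|\le c_1V/(k\ell)$, we have $\varrho\le\nu$ for $|x|\le1$. Also $\ell y\to0$ as $\zeta\to0$. Hence (8) is continuous when the terms containing $y$ are set to zero at $x=0$. Under zero input, $\hat d$ is constant and $\kappa$ is bounded, so the controller is zero-input complete.

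Put $p=d(0)-\hat d$, $\Delta=d(x)-d(0)$ and $M=M(\theta)$. For $x\ne0$,
$$z'=\ell\big(Az+B(p+\Delta-(\tfrac12+\varrho)y)\big)+\Big(\frac{k'}k-\frac{\nu}{1+V^\nu}\frac{V'}V\Big)Dz,\qquad p'=-\ell my, \tag{9}$$
and therefore
$$VV'=m\Big(\ell\big(-\tfrac12V^2+y(p+\Delta-\varrho y)\big)+\frac{k'}k\beta V^2\Big). \tag{10}$$
Times with $x=0$ and $p\ne0$ are isolated, because $\dot x_n=p$ at such times. The inequalities below can thus be integrated over every interval on which $(z,p)\ne0$.

*Step 1: local convergence.* The matrix
$$\mathcal A=\begin{bmatrix}A-\frac12BB^TP&B\\-B^TP&0\end{bmatrix}$$
is Hurwitz, by LaSalle's principle applied to $|z|_P^2+p^2$. Let $U=|(z,p)|_Q$, where $Q>0$ satisfies $Q\mathcal A+\mathcal A^TQ<0$ and is scaled so that $U\ge V$. With the convention $\ell(0)=\infty$, consider the open set
$$\mathcal B=\{c_1U<k,\ \ c_1M<\nu k\ell(U)\}.$$

In $\mathcal B$ we have $|x|<1$, $|\Delta|\le\nu V$, $\varrho\le\nu$ and $1-m\le\nu b$. By (10), $|V'|\le C\ell U$. Then (9) has the form
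$$(z,p)'=\ell\,\big(\mathcal A(z,p)+e\big),\qquad |e|\le C\nu U,$$
with constants $C$ depending only on $n$. Fix $\nu$ so small that, for some $a_0>0$,
$$U'\le-a_0\ell U\le-a_0U^{1-\nu}\quad\text{in }\mathcal B.$$

Since $k$ does not decrease, $\mathcal B$ is forward invariant. In it, $U$ reaches zero in finite scaled time and stays there. From $\mathcal B_1=\mathcal B\cap\{U<1\}$ this takes real time at most $1/(a_0\nu k_0)$. In particular, each controller state with $\hat d=d(0)$ is a stable rest state.

*Step 2: the gain is bounded.* For $J=(V^2+p^2)/2$, equations (9), (10) and Young's inequality give
$$J'\le\tfrac14m\ell V^2\Big(\frac{|\theta|^2}k-1\Big).$$
Since $\ell V^2=V^2+V^{2-\nu}$, the function $J$ grows at most exponentially in $\sigma$. Hence $\sigma\to\infty$.

If $k\to\infty$, then $J$ is eventually nonincreasing, so the state enters $\mathcal B$ and $U$ becomes zero. But then $\alpha=0$ for $k\ge1+4c|d(0)|$, a contradiction. Thus $k$ is bounded and solutions exist for all $t\ge0$.

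*Step 3: an occupation estimate.* Let
$$\chi(\delta)=\sup_{0<|\zeta|\le2\delta}\big(|A\zeta|+|D\zeta|+2\ell|y|\big),$$
which tends to zero with $\delta$. For $|\zeta|\le2\delta\le1$,
$$|\zeta'-pB|\le\chi(\delta)+2\delta M/k,\qquad |p'|\le\chi(\delta).$$
Suppose that on a $\sigma$-interval $I$,
$$\delta\le\tfrac14\min\{1,\eta\},\qquad \chi(\delta)+2\delta M/k\le\eta/2 . \tag{11}$$

The Matrosov-type function $\Psi=\Gamma_\delta(\zeta)\,p/\max\{p^2,\eta^2\}$ then satisfies $|\Psi|\le1/4$ and $\Psi'\ge-13/4$ almost everywhere. Where $|\zeta|<\delta$ and $|p|>\eta$, it equals $\zeta_n/p$ and satisfies $\Psi'\ge1/4$. Integration gives
$$\operatorname{meas}\{\sigma\in I:\ |\zeta|\ge\delta\text{ or }|p|\le\eta\}\ge\frac{\operatorname{meas}I-2}{14}. \tag{12}$$

Suppose also that $\alpha\ge\alpha_0>0$ on the set in (12). Apply (12) to the initial subintervals of $I$ and use Lemma 3. The real duration of $I$ is then at most
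$$\int_0^\infty\frac{e^{1-\alpha_0(s-2)/14}}{k_0}\,ds\le\frac{44}{\alpha_0k_0}. \tag{13}$$

*Step 4: the settling time.* For integers $j\ge1$, choose $\eta_j\in(0,1/2]$ and a strictly decreasing sequence $\delta_j\to0$ with two properties:

- (11) holds for $(\delta_j,\eta_j)$ whenever $M\le jk$;
- $|\zeta|<\delta_j$ and $|p|\le\eta_j$ imply $U<1$ and $\nu\ell(U)>c_1j$.

These numbers depend only on $n$. Let $\gamma(\delta_j)=\tau(0)/\tau(j-1)$, interpolate linearly, and put $\gamma=1$ beyond $\delta_1$. Since $\tau$ is unbounded, $\gamma$ is continuous at zero. Increase $k_0$ so that
$$\frac{88+1/a_0}{\nu k_0}\le\tau(0).$$

If $M\le jk$, then outside $\mathcal B_1$ the inequality $|p|\le\eta_j$ implies $|\zeta|\ge\delta_j$. So (13) applies with $\alpha_0=\nu\gamma(\delta_j)$ until $\mathcal B_1$ is reached. For $j=\max\{1,\lceil M\rceil\}$ this gives
$$T(\theta)\le\frac{44\,\tau(j-1)/\tau(0)+1/a_0}{\nu k_0}\le\tau(M).$$
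After that time $x=0$ and $\hat d=d(0)$, so all solutions are bounded.

Now let $M\le c(1+|d(0)|)$, and consider the period during which $k<M$. If it is nonempty, then $|d(0)|\ge7$ and $M\le2c|d(0)|$. Hence (11) holds with $\delta=\delta_1$ and $\eta=|d(0)|/2$.

If $|p|\le\eta$, then $4c|\hat d|\ge M>k$, so $\alpha=\nu$. If $|\zeta|\ge\delta_1$, then also $\alpha=\nu$. By (13), this period lasts at most $44/(\nu k_0)$. Afterwards the preceding argument applies with $j=1$. The total time is at most $(88+1/a_0)/(\nu k_0)\le\tau(0)$. ∎

Theorems 2 and 3 give two necessary and sufficient conditions.

**Corollary 1** *Let A.1 hold.*

1. *Suppose that $\phi^T\bar\theta$ is regular for some $\bar\theta$, and let $\tau$ be positive and nondecreasing. A zero-input complete controller with $T(\theta)\le\tau(|\theta|)$ for all $\theta$ exists if and only if $\tau$ is unbounded.*
2. *Let $\Theta=\Theta_0+\mathcal L$, where $\Theta_0$ is nonempty and compact and $\mathcal L$ is a subspace. Put $\mathcal L_0=\{\bar\theta\in\mathcal L:\phi(0)^T\bar\theta=0\}$. Suppose that $\mathcal L_0$, if nonzero, contains some $\bar\theta$ with $\phi^T\bar\theta$ regular. A zero-input complete controller with $\sup_{\theta\in\Theta}T(\theta)<\infty$ exists if and only if $\mathcal L_0=\{0\}$. In that case any prescribed positive bound is achieved by (2), (8).*

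**Proof of Corollary 1** Necessity in both items follows from Theorem 2. For sufficiency in item 1, apply Theorem 3 to $\tau(\cdot/L)$. In item 2, $\mathcal L_0=\{0\}$ implies $L|\theta|\le c(1+|\phi(0)^T\theta|)$ on $\Theta$ for some $c\ge1$. The last assertion of Theorem 3 then applies. ∎

**Remark 2** Some nondegeneracy assumption is needed in Theorem 2. If $\phi$ is constant on the unit ball, then $M(\theta)=0$, and Theorem 3 gives a common deadline for all $\theta$.

**Example 1** Consider the plant of Example 4 in [1]:
$$\dot x_1=x_2,\qquad \dot x_2=\theta_1\sin(x_1x_2)+\theta_2x_2+u.$$
Theorem 1 gives any prescribed deadline for all $\theta\in\mathbb R^2$. The function $x_2$ is regular with every radius. Hence each zero-input complete controller with a rest state admits bursts of any size, arbitrarily late, for suitable $\theta$. On the other hand, for any $T_0>0$ the continuous controller (8) can be tuned so that $T(\theta)\le T_0\ln\ln(e^e+|\theta|)$.

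**Example 2** Consider a pendulum with known inertia and an unknown gravity coefficient $\theta\in\mathbb R$. Regulation at the horizontal position corresponds to $\phi(x)=\cos x_1$. Corollary 1 then provides a continuous controller with a prescribed deadline for all $\theta$. Regulation at a vertical position corresponds to $\phi(x)=\sin x_1$, which is regular. In that case no zero-input complete controller has a common deadline, while the controller of Theorem 1 has one.

## V. Conclusions

For single-input plants with a continuous matched regressor that is analytic near the origin, a time-invariant, locally bounded controller can meet a prescribed deadline without a parameter bound or an excitation assumption. When a combination of the regressors is regular, no zero-input complete controller can do so. Within that class the achievable nondecreasing settling-time bounds are exactly the unbounded ones.

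The constructions assume exact state measurement and unconstrained input, and their constants are not optimized. It remains open whether the controller of Theorem 1 can be made continuous, and whether that theorem holds for all smooth regressors.
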